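# Renorming theorems for φ-Lipschitz-type bifunctions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods for equilibrium problems in Banach spaces are often analysed under a φ-Lipschitz-type condition. This condition depends on the norm, although the problem does not. For the usual norm of L^p(0,1), 2 < p < ∞, we show that a variational inequality on a convex set with interior points satisfies it, together with the standard weak upper semicontinuity assumption, only if its operator is constant. We then ask what a change of norm can achieve. In a UMD space, a bifunction and all its translates become φ-Lipschitz-type, with a common constant, in some equivalent uniformly convex and uniformly smooth norm if and only if the bifunction satisfies a randomized form of Mastroeni's inequality. The UMD assumption cannot be dropped: the bilinear game on X × X* admits such a norm exactly when X is a UMD space.

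**Mathematics Subject Classification.** 90C33, 47J20, 46B03, 46B09.

**Keywords.** Equilibrium problem, Lipschitz-type condition, extragradient method, renorming, UMD space, decoupling.

## 1. Introduction

Let C be a subset of a real Banach space E, and let f : C × C → ℝ vanish on the diagonal. The equilibrium problem asks for x* ∈ C with f(x*, y) ≥ 0 for all y ∈ C. The choice f(x,y) = ⟨Ax, y − x⟩, where A : C → E*, gives a variational inequality. The analysis of extragradient methods with a fixed stepsize rests on an upper bound for

$$\Theta(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$

For a variational inequality, Θ(x,y,z) = ⟨Ax − Ay, z − y⟩. In Hilbert spaces the usual bound is Mastroeni's condition [11],

$$\Theta(x,y,z)\le c\,(\|y-x\|^2+\|z-y\|^2).\tag{1}$$

In a smooth Banach space, the squared distance is replaced by the Lyapunov functional φ(x,y) = ‖x‖² − 2⟨Jy, x⟩ + ‖y‖², where J is the normalized duality mapping. As φ is not symmetric, two versions occur:

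$$\Theta(x,y,z)\le c\,[\phi(y,x)+\phi(z,y)]\qquad(x,y,z\in C),\tag{L1}$$

$$\Theta(x,y,z)\le c\,[\phi(x,y)+\phi(y,z)]\qquad(x,y,z\in C).\tag{L2}$$

Jouymandi and Moradlou [9] assume (L1). Hieu and Strodiot [5] state (L2), use (L1) in their proof, and obtain the strong convergence of a Halpern extragradient method in every uniformly convex and uniformly smooth space [5, Theorem 3.1]. Versions with Bregman distances appear in [4] and, under the name of relative Lipschitzness, in [3].

If E is 2-uniformly convex, then (1) implies both versions. The linesearch method of [5] is confined to such spaces, but the extragradient theorem is not. This leads to the following question.

**Question:** *Beyond 2-uniformly convex spaces, which problems satisfy the φ-Lipschitz-type condition, either in the given norm or in a suitable equivalent one?*

We give three answers.

First, the given norm may admit almost no variational inequality. Take L^p(0,1) with 2 < p < ∞ and a convex set C with interior points. Either (L1) or (L2), together with the weak upper semicontinuity assumed in [5], forces A to be constant (Theorem 3.1).

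Second, in a UMD space we characterize the bifunctions which, together with all their translates, satisfy the condition with a common constant after renorming (Theorem 4.1). The criterion is (1) for finitely many triples at once, with Rademacher sums on the right. No linearity, continuity or monotonicity is assumed. The new norm is uniformly convex and uniformly smooth, and it gives both (L1) and (L2).

Third, if a single linear isomorphic embedding T : E → E* satisfies the condition after renorming, then E is a UMD space (Theorem 5.1). Hence some uniformly convex and uniformly smooth spaces carry a linear monotone problem for which no equivalent norm works.

The closest earlier result known to us is due to Kalton, Konyagin and Veselý [10], in the line of Burkholder's characterization of UMD spaces [2]. They proved that a continuous quadratic form is a difference of continuous convex functions exactly when its symmetric operator is a UMD operator. Their convex function, like Pisier's norm [14], is an infimum over martingales, and this construction controls second differences at one point. In contrast, (L1) involves derivatives at two different points, and it is a real restriction even for skew operators, whose quadratic form vanishes.

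For bilinear games, Sherman [15] introduced area convexity as a substitute for strong convexity. Jambulapati and Tian [8] showed that it implies a relaxed form of (L1), with a third Bregman term.

We obtain the unrelaxed inequality by linear programming duality. An obstruction to the existence of the norm is a Markov chain, and we exclude it by decoupling in both directions of time. The use of forward and backward martingales for chains in smooth spaces is borrowed from Naor, Peres, Schramm and Sheffield [13], who build on an idea of Lyons and Zheng.

Section 2 collects the tools. Section 3 treats the usual norm of L^p. The renorming theorem is proved in Sect. 4, and the necessity of the UMD property in Sect. 5. Section 6 contains examples.

## 2. Preliminaries

Throughout, ε_i and ε′_i are independent random signs, and K denotes a constant that may change from line to line. For a finite family (h_i) in a Banach space, put

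$$\|(h_i)\|_R^2=\mathbb E\Big\|\sum_i\varepsilon_ih_i\Big\|^2 .$$

This quantity does not increase when terms are deleted.

For a Gâteaux differentiable convex function H, write

$$D_H(y,x)=H(y)-H(x)-\langle H'(x),y-x\rangle,\qquad \delta_hH(x)=H(x+h)+H(x-h)-2H(x).$$

Thus φ = D_H for H = ‖·‖². Since δ_hH(x) = D_H(x+h,x) + D_H(x−h,x), we have

$$0\le D_H(x\pm h,x)\le\delta_hH(x).\tag{2}$$

**Definition 2.1.** E is a *UMD space* if there is K such that 𝔼‖Σθ_i d_i‖² ≤ K 𝔼‖Σd_i‖² for all finite square integrable martingale difference sequences (d_i) in E and all signs θ_i = ±1.

It suffices to test Walsh–Paley martingales, for which d_i = ε_i h_i and h_i is a function of ε_1, …, ε_{i−1}. The property passes to closed subspaces, duals, finite products and equivalent norms. The spaces ℓ^p, L^p and W^{m,p}, 1 < p < ∞, are UMD spaces. See [6, Chapter 4].

**Lemma 2.1.** [6, 7, 14] *Let E be a UMD space.*

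(i) *E has an equivalent norm that is uniformly convex and uniformly smooth.*

(ii) *There are r ∈ (1,2] and K such that every finite square integrable martingale difference sequence in E satisfies*

$$\mathbb E\Big\|\sum d_i\Big\|^2\le K\,\mathbb E\Big(\sum\|d_i\|^r\Big)^{2/r}.$$

(iii) *E has finite cotype. Consequently, 𝔼‖Σγ_i h_i‖² ≤ K‖(h_i)‖²_R for independent standard Gaussian variables γ_i.*

**Lemma 2.2.** (Hitczenko, McConnell; see [12] and [6, Section 4.4]) *Let E be a UMD space. Let (d_i) and (d′_i) be finite square integrable martingale difference sequences in E for a filtration (𝒢_i). If d_i and d′_i have the same conditional law given 𝒢_{i−1} for each i, then 𝔼‖Σd′_i‖² ≤ K 𝔼‖Σd_i‖², where K depends only on E.*

**Lemma 2.3.** (Dual Doob inequality, [6, Section 3.2]) *For nonnegative random variables Y_i, a filtration (𝒢_i) and 1 ≤ q < ∞,*

$$\Big\|\sum\mathbb E(Y_i\mid\mathcal G_i)\Big\|_{L^q}\le q\,\Big\|\sum Y_i\Big\|_{L^q}.$$

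## 3. The usual norm of L^p

In this section E = L^p(0,1) with 2 < p < ∞, the set C is convex with nonempty interior, and f(x,y) = ⟨Ax, y − x⟩ for an arbitrary mapping A : C → E*.

**Condition A:** f satisfies (L1) or (L2), and limsup f(x_n,y) ≤ f(x,y) whenever x_n ⇀ x in C and y ∈ C.

The second requirement is assumption A3 of [5].

The second derivative of ‖·‖² at y ≠ 0 in the direction k is at most

$$2(p-1)\|y\|^{2-p}\int|y|^{p-2}k^2\le2(p-1)\|k\|^2.\tag{3}$$

The integral of this second derivative along the segment from y to y + k equals φ(y+k,y) + φ(y,y+k).

Fix an open ball U of radius η whose concentric ball of radius 4η lies in C∖{0}. By (3), either version of the Lipschitz-type condition gives

$$\langle Ax-Ay,k\rangle\le K\int(|y|+|x-y|)^{p-2}|x-y|^2+K\int(|y|+|k|)^{p-2}k^2\tag{4}$$

for x, y ∈ U and ‖k‖ ≤ 2η. By Hölder's inequality, the two terms on the right are at most K‖x−y‖² and K‖k‖². Taking ‖k‖ = ‖x−y‖ shows that A is Lipschitz on U.

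**Lemma 3.1.** *Assume Condition A. If x, y ∈ U vanish on an interval I, then Ax = Ay almost everywhere on I.*

*Proof.* For k supported in I, (4) gives ⟨Ax − Ay, k⟩ ≤ K(‖x−y‖² + ‖k‖^p). If x and y are close, we may take ‖k‖ = ‖x−y‖^{2/p} and obtain

$$\|1_I(Ax-Ay)\|\le K\|x-y\|^{2-2/p}.$$

The exponent exceeds 1. Divide the segment [x,y] into n equal parts, add the estimates and let n → ∞. □

**Lemma 3.2.** *Assume Condition A. Let x ∈ U be a bounded function, and put x^I = x − x1_I. Then*

$$\int_I|Ax-Ax^I|=o(|I|)$$

*uniformly over intervals I ⊂ (0,1) as |I| → 0.*

*Proof.* The constants below may depend on x but not on I. Put x_θ = x^I + θx1_I, and fix 0 ≤ θ < θ + t ≤ 1. Choose measurable sets S_n ⊂ I with 1_{S_n} → (θ/2)1_I weakly* in L^∞, and define

$$w_n=x^I+2x1_{S_n},\qquad w_n'=w_n+\frac{t}{1-\theta/2}\,x1_{I\setminus S_n}.$$

Then w_n ⇀ x_θ and w′_n ⇀ x_{θ+t}. All these functions lie in U once |I| is small.

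The difference w′_n − w_n is supported where w_n vanishes, and it is bounded by Kt. Apply (4) to the points w′_n, w_n with k = t^{p/2}1_I sign(Aw′_n − Aw_n). Both terms on the right are at most Kt^p|I|, so

$$\int_I|Aw_n'-Aw_n|\le Kt^{p/2}|I|.\tag{5}$$

After passing to a subsequence, Aw_n ⇀ b and Aw′_n ⇀ b′. Inequality (4) with k = w_n − x_θ gives ⟨Aw_n − Ax_θ, w_n − x_θ⟩ ≤ K|I|. Hence, for ‖k‖ ≤ η, the semicontinuity in Condition A yields

$$\langle Ax_\theta,k\rangle\ge\limsup_n\langle Aw_n,x_\theta+k-w_n\rangle\ge\langle b,k\rangle-K|I|.$$

Thus ‖b − Ax_θ‖ ≤ K|I|, and in the same way ‖b′ − Ax_{θ+t}‖ ≤ K|I|. By Hölder's inequality and the weak limit of (5),

$$\int_I|Ax_{\theta+t}-Ax_\theta|\le K\big(t^{p/2}+|I|^{1/p}\big)|I|.$$

Going from θ = 0 to θ = 1 in N equal steps, we find

$$\int_I|Ax-Ax^I|\le K\big(N^{1-p/2}+N|I|^{1/p}\big)|I|.$$

Since p > 2 and N is arbitrary, the lemma follows. □

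**Theorem 3.1.** *Let 2 < p < ∞, and let C be a convex subset of L^p(0,1) with nonempty interior. If f(x,y) = ⟨Ax, y − x⟩ satisfies Condition A for the usual norm, then A is constant on C.*

*Proof.* Let x, y ∈ U be bounded functions. For short intervals I, Lemma 3.1 gives Ax^I = Ay^I on I. Lemma 3.2 then gives ∫_I|Ax − Ay| = o(|I|). Summing over finer and finer partitions of (0,1), we get Ax = Ay. By density and continuity, A is constant on U. As (int C)∖{0} is connected, A takes a single value a on this set.

Now let x ∈ C be arbitrary, let w be the centre of U, and let ‖k‖ ≤ η. For small t > 0, the point y = x + t(w − x) lies in (int C)∖{0}, and z = y + tk lies in C. The Lipschitz-type condition and (3) give t⟨Ax − a, k⟩ ≤ Kt². Letting t → 0 shows that Ax = a. □

**Remark 3.1.** The variational inequalities on such sets covered by [5, Theorem 3.1] therefore reduce to the minimization of a linear functional. The range of p is exact. For 1 < p ≤ 2 the space is 2-uniformly convex, and every bounded linear monotone operator satisfies Condition A.

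## 4. Renorming of UMD spaces

In this section E is a UMD space, C is any nonempty subset of E, and f : C × C → ℝ is any bifunction vanishing on the diagonal. The *translates* of f are the bifunctions f(· − a, · − a) on C + a, for a ∈ E.

**Condition R:** There is L > 0 such that, for all finite families x_i, y_i, z_i ∈ C,

$$\sum_i\Theta(x_i,y_i,z_i)\le L\big(\|(y_i-x_i)\|_R^2+\|(z_i-y_i)\|_R^2\big).$$

Condition R is unaffected by translations and by passing to an equivalent norm. In a Hilbert space it is the same as (1).

Take r from Lemma 2.1(ii), and put

$$\rho(x,h)=\|h\|^r(\|x\|+\|h\|)^{2-r}.$$

In the next two lemmas, g : E × E → [0,∞) is a function such that, for all finite families,

$$\sum_i g(h_i,k_i)\le\|(h_i)\|_R^2+\|(k_i)\|_R^2.\tag{6}$$

We consider finite directed graphs whose vertices are points of E. Loops and multiple edges are allowed. An edge e has a tail e⁻, a head e⁺, a weight w(e) > 0 and a vector Δe = e⁺ − e⁻. We call such a graph *admissible* if its edges are divided into two classes ℱ and ℬ with the following properties.

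- **G1.** ℱ is partitioned into ordered pairs (e,e′) such that the head of e is the tail of e′ and w(e) = w(e′).
- **G2.** ℬ is partitioned into pairs of edges x + h → x and x − h → x of equal weight, with h ≠ 0.
- **G3.** At each vertex v, the entering edges and the leaving edges have the same total weight m(v).
- **G4.** At each vertex v, the sum of w(e)Δe over the edges e ∈ ℱ leaving v is zero.

**Lemma 4.1.** *There is K₀, depending only on E and its norm, such that every admissible graph satisfies*

$$\sum_{(e,e')}w(e)\,g(\Delta e,\Delta e')\le K_0\sum_{e\in\mathcal B}w(e)\,\rho(e^+,\Delta e),\tag{7}$$

*where the first sum runs over the pairs in G1.*

*Proof.* We may assume that the graph is connected and has an edge. By G3 it is then strongly connected.

Suppose first that ℬ is empty, and choose an inner product on the span of the vertices. By G3 and G4,

$$\sum_e w(e)|\Delta e|^2=\sum_e w(e)\big(|e^+|^2-|e^-|^2\big)-2\sum_e w(e)\,(e^-\cdot\Delta e)=0.$$

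So all Δe vanish, and (7) holds because g(0,0) = 0.

From now on ℬ is nonempty. Put N(e) = ‖e⁺‖ + ‖Δe‖. Let s(e) = (‖Δe‖/N(e))^r for e ∈ ℬ, and s(e) = 0 for e ∈ ℱ. Define

$$\kappa=\sum_e w(e)s(e),\qquad Q=\frac1\kappa\sum_e w(e)s(e)N(e)^2=\frac1\kappa\sum_{e\in\mathcal B}w(e)\rho(e^+,\Delta e).$$

**Step 1. A random path.** Choose an edge e₀ with probability w(e₀)s(e₀)/κ. Given e_i, with head v_i, choose e_{i+1} among the edges leaving v_i with probability w(e_{i+1})/m(v_i). Then stop with probability s(e_{i+1}), and otherwise continue. Denote the last edge by e_{n+1}.

By strong connectivity, n has an exponentially decreasing tail. The sequences below are bounded and are set to zero after the path stops. Hence the inequalities of Sect. 2 apply to them by passage to the limit.

A path (e₀, …, e_{n+1}) has probability

$$\frac{s(e_0)s(e_{n+1})}{\kappa}\;\prod_{i=1}^n(1-s(e_i))\;\frac{\prod_{i=0}^{n+1}w(e_i)}{\prod_{i=0}^nm(v_i)}.$$

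This expression is symmetric under reversal. So the same random path can be generated *backwards*: choose the last edge with law ws/κ, then repeatedly choose an entering edge with law w/m, using the same stopping rule. In particular,

$$\mathbb EN(e_0)^2=\mathbb EN(e_{n+1})^2=Q.\tag{8}$$

Let μ(v) be the expected number of indices 0 ≤ i ≤ n with v_i = v. It solves the system

$$\mu(v)=\sum_{e^+=v}\Big[\frac{w(e)s(e)}\kappa+\frac{\mu(e^-)}{m(e^-)}\,w(e)(1-s(e))\Big].$$

The solution is unique, since the powers of the transition matrix of the stopped chain tend to zero. By G3, m/κ is a solution. Hence

$$\mu(v)=m(v)/\kappa.\tag{9}$$

**Step 2. The edges of ℬ.** For 1 ≤ i ≤ n, let b_i = Δe_i if e_i ∈ ℬ. In all other cases let b_i = 0. The two edges of a pair in G2 have the same head, weight and stopping probability, and they have opposite vectors. Thus b_n, b_{n−1}, … are martingale differences in the backward construction. Lemma 2.1(ii) gives

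$$\mathbb E\Big\|\sum b_i\Big\|^2\le K\,\mathbb E\Big(\sum\|b_i\|^r\Big)^{2/r}.$$

In the forward construction, let 𝒢_i, i ≥ 1, record everything up to the choice of e_i, but not the decision whether to stop at e_i. Put Y_i = N(e_i)^r if i = n + 1, and Y_i = 0 otherwise. Then

$$\mathbb E(Y_i\mid\mathcal G_i)=s(e_i)N(e_i)^r\,1_{\{i\le n+1\}}\ge\|b_i\|^r.$$

Lemma 2.3 with q = 2/r, together with (8), now gives

$$\mathbb E\Big\|\sum b_i\Big\|^2\le KQ.\tag{10}$$

**Step 3. The edges of ℱ.** Put d(e) = Δe on ℱ and d(e) = 0 on ℬ. Then d(e₀) = d(e_{n+1}) = 0, and

$$\sum_{i=1}^nd(e_i)=v_n-v_0-\sum_{i=1}^nb_i.$$

Here ‖v₀‖ ≤ N(e₀) and ‖v_n‖ ≤ N(e_{n+1}). By G4, the d(e_i) are martingale differences in the forward construction. The UMD property, (8) and (10) therefore imply

$$\mathbb E\Big\|\sum_{i=1}^n\varepsilon_id(e_i)\Big\|^2\le KQ,\tag{11}$$

where the signs are independent of the path.

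**Step 4. Decoupling in both directions.** At a vertex v, couple an entering edge and a leaving edge, each with law w/m(v), as follows. A pair (e,e′) from G1 with e⁺ = v receives probability w(e)/m(v). The remaining entering and leaving edges have equal total weight, and we couple them arbitrarily. Let Π_v be the resulting law of (d(e), d(e′)).

Conditionally on the path, draw independent pairs (h_i,k_i) with laws Π_{v_i}, for 0 ≤ i ≤ n.

The path and the vectors k_i can be generated together, forwards. On reaching v_i, draw independently the edge e_{i+1} with its stopping decision, the vector k_i, and a sign ε_i. Then ε_i k_i and ε_i d(e_{i+1}) are martingale differences with the same conditional law. By Lemma 2.2 and (11),

$$\mathbb E\|(k_i)_{i=0}^n\|_R^2\le KQ.$$

Likewise, the path and the vectors h_i can be generated together, backwards. On reaching v_i, the vectors h_i and d(e_i) have the same conditional law. After multiplication by a fresh sign, both are martingale differences. The left side of (11) does not depend on the order in which the signs are numbered, so Lemma 2.2 also gives

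$$\mathbb E\|(h_i)_{i=0}^n\|_R^2\le KQ.$$

Finally, by g ≥ 0, (9) and (6),

$$\frac1\kappa\sum_{(e,e')}w(e)g(\Delta e,\Delta e')\le\sum_v\mu(v)\int g\,d\Pi_v=\mathbb E\sum_{i=0}^ng(h_i,k_i)\le KQ.$$

This is (7). □

**Lemma 4.2.** *Suppose in addition that g(th,tk) = t²g(h,k) for all real t. Then there is a Fréchet differentiable convex function H on E such that H(tx) = t²H(x), 0 ≤ H(x) ≤ K₀‖x‖², and*

$$g(y-x,z-y)\le D_H(y,x)+D_H(z,y),\tag{12}$$

$$\delta_hH(x)\le2K_0\,\rho(x,h)\tag{13}$$

*for all x, y, z, h ∈ E and t ∈ ℝ.*

*Proof.* Let V ⊂ E be finite and symmetric, with 0 ∈ V. For v ∈ V take unknowns H(v) ∈ ℝ and G(v) ∈ (span V)*, and put

$$D(y,x)=H(y)-H(x)-\langle G(x),y-x\rangle.$$

Impose (12), with D in place of D_H, for all x, y, z ∈ V. Impose (13) whenever x, x ± h ∈ V and h ≠ 0. This is a finite system of linear inequalities.

Suppose that it has no solution. By Farkas' lemma, there are multipliers π(x,y,z) ≥ 0 and σ(x,h) ≥ 0 such that

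$$\sum\pi(x,y,z)\,[D(y,x)+D(z,y)]-\sum\sigma(x,h)\,\delta_hH(x)=0\tag{14}$$

identically in the unknowns, while

$$\sum\pi(x,y,z)\,g(y-x,z-y)>2K_0\sum\sigma(x,h)\,\rho(x,h).\tag{15}$$

For each positive π(x,y,z), put into ℱ two edges x → y and y → z of that weight. For each positive σ(x,h), put into ℬ two edges x ± h → x of that weight. In (14), the vanishing of the coefficient of H(v) is G3, and the vanishing of the coefficient of G(v) is G4. So the graph is admissible, and (15) contradicts Lemma 4.1.

The system thus has a solution. Taking z = y in (12) shows that D ≥ 0. After subtracting an affine function, we have H(0) = 0 and G(0) = 0. Then H ≥ 0, and (13) at the origin gives H(x) + H(−x) ≤ 2K₀‖x‖². Since D ≥ 0, it follows that

$$-2K_0\|x-h\|^2\le\langle G(x),h\rangle\le2K_0\|x+h\|^2\qquad(x,\ x\pm h\in V).$$

These bounds do not depend on V. We may therefore take limits of H(x) and ⟨G(x),h⟩ along an ultrafilter refining the inclusion order on the sets V. We obtain H : E → ℝ and G : E → E* that vanish at 0 and satisfy all these inequalities on E.

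The set of all such pairs (H,G) is convex. By the same bounds, it is compact for pointwise convergence of H(x) and ⟨G(x),h⟩. As g and ρ are homogeneous of degree 2, it is invariant under the commuting continuous linear maps

$$(H,G)\mapsto\big(t^{-2}H(t\,\cdot),\ t^{-1}G(t\,\cdot)\big),\qquad t\ne0.$$

The Markov–Kakutani theorem gives a common fixed point. For this pair, H(tx) = t²H(x), and hence H(x) ≤ K₀‖x‖². The inequality D ≥ 0 shows that H is convex. Finally,

$$0\le D(x+h,x)\le\delta_hH(x)\le 2K_0\rho(x,h)=o(\|h\|),$$

so G is the Fréchet derivative of H. □

We can now prove the main result.

**Theorem 4.1.** *Let E be a UMD space, let C ⊂ E, and let f : C × C → ℝ vanish on the diagonal. The following are equivalent.*

(i) *f satisfies Condition R.*

(ii) *In some equivalent uniformly convex and uniformly smooth norm |·|, all translates of f satisfy both (L1) and (L2) with a common constant.*

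(iii) *In some equivalent smooth norm, all translates of f satisfy (L1), or all satisfy (L2), with a common constant.*

*If (i) holds and ‖·‖ is already uniformly convex and uniformly smooth, then for each τ > 0 one can have ‖x‖² ≤ |x|² ≤ (1+τ)‖x‖² in (ii), with c = KL/τ. Here K depends only on (E,‖·‖).*

*Proof.* (i) ⇒ (ii). By Lemma 2.1(i), we may assume that ‖·‖ is uniformly convex and uniformly smooth.

Consider finitely many triples in C with (y_i − x_i, z_i − y_i) = t_i(h_i,k_i), where t_i ≠ 0. Repeat the i-th triple ⌊n/t_i²⌋ times in Condition R, divide by n, and let n → ∞. By the central limit theorem, the normalized sums of signs converge in law to independent standard Gaussian variables. Their fourth moments are bounded, so the expectations converge as well. Lemma 2.1(iii) then gives

$$\sum_it_i^{-2}\Theta(x_i,y_i,z_i)\le KL\big(\|(h_i)\|_R^2+\|(k_i)\|_R^2\big).\tag{16}$$

Let g₀(h,k) be the supremum of 0 and of all numbers t⁻²Θ(x,y,z), where t ≠ 0, x, y, z ∈ C, and (y − x, z − y) equals t(h,k) or t(k,h). Then g₀(h,k) = g₀(k,h) and g₀(th,tk) = t²g₀(h,k). Applying (16) separately to the two orders, we see that g = g₀/(K₁L) satisfies (6), with K₁ depending only on (E,‖·‖).

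Take H from Lemma 4.2 and put

$$|x|^2=\|x\|^2+\frac{\tau}{K_0}H(x).$$

The right side is convex, even and homogeneous of degree 2. Thus |·| is a norm, and ‖x‖² ≤ |x|² ≤ (1+τ)‖x‖². It is uniformly convex because

$$2|x|^2+2|y|^2-|x+y|^2\ge2\|x\|^2+2\|y\|^2-\|x+y\|^2.$$

By (13) and the uniform smoothness of ‖·‖, we have |x+h|² + |x−h|² − 2|x|² = o(‖h‖), uniformly for bounded x. Hence |·| is uniformly smooth.

The Lyapunov functional of |·| is at least (τ/K₀)D_H. For every translate of f,

$$\Theta(x,y,z)\le g_0(y-x,z-y)=g_0(y-z,x-y).$$

Inequality (12) for the triple (x,y,z) now gives (L1), and for the triple (z,y,x) it gives (L2). In both cases c = K₀K₁L/τ.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Let H be the square of the norm in (iii). For a triple in C put h = y − x and k = z − y, and let a ∈ E. In case (L1), translate x to a. In case (L2), translate z to a. By (2), Θ(x,y,z) is bounded, respectively, by

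$$c\,[\delta_hH(a)+\delta_kH(a+h)]\qquad\text{or}\qquad c\,[\delta_kH(a)+\delta_hH(a-k)].$$

Either bound is at most 4c[𝔼H(a + εh + ε′k) − H(a)]. Apply this to the i-th triple with a = Σ_{j<i}(ε_j h_j + ε′_j k_j), take expectations and sum. We get

$$\sum_i\Theta(x_i,y_i,z_i)\le4c\,\mathbb EH\Big(\sum_i\varepsilon_ih_i+\sum_i\varepsilon_i'k_i\Big).$$

Since H ≤ K‖·‖², Condition R follows. □

**Remark 4.1.** If Θ depends only on y − x and z − y, as it does for affine variational inequalities, then the translates impose nothing new. In general they cannot be omitted from the equivalence. On ℓ^p, 2 < p < ∞, the bifunction ⟨Jx, y − x⟩ satisfies (L1), since 2Θ(x,y,z) = φ(y,x) + φ(z,y) − φ(z,x). Yet Condition R, applied to the triples (e_i, 0, e_i) formed from n unit vectors, would give n ≤ 2Ln^{2/p}.

## 5. Necessity of the UMD property

Now E is an arbitrary Banach space, T : E → E* is a bounded linear operator, and f_T(x,y) = ⟨Tx, y − x⟩ on E × E.

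**Condition B:** On some open ball there is a bounded, Gâteaux differentiable convex function H such that f_T satisfies (L1) or (L2) on this ball, with D_H in place of φ.

Put B(h,k) = ⟨Th,k⟩ in case (L1), and B(h,k) = ⟨Tk,h⟩ in case (L2). The stopping argument in the next proof is adapted from [10, Lemma 2.6].

**Lemma 5.1.** *Under Condition B, there is K such that every Walsh–Paley martingale M_j = Σ_{i≤j} ε_i h_i in E satisfies*

$$\sum_{j<n}\mathbb E|B(h_j,h_{j+1})|\le K\,\mathbb E\|M_n\|^2.$$

*Proof.* After translating and rescaling, we may assume that the ball contains the closed unit ball and that 0 ≤ H ≤ 1. Apply (L1) to the triples (a, a+h, a+h±k), or (L2) to the reversed triples. By (2),

$$|B(h,k)|\le c\,[\delta_hH(a)+\delta_kH(a+h)]$$

whenever the points involved lie in the unit ball.

Suppose first that M takes its values in the unit ball. Take a = M_{j−1}, h = ε_j h_j and k = h_{j+1}. Since 𝔼δ_{h_j}H(M_{j−1}) = 2𝔼[H(M_j) − H(M_{j−1})], we obtain

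$$\sum_{j<n}\mathbb E|B(h_j,h_{j+1})|\le4c\,[\mathbb EH(M_n)-H(0)]\le4c\,\mathbb P(M_n\ne0).\tag{17}$$

In general, put λ_j = max_{i≤j}(‖M_{i−1}‖ + ‖h_i‖). This sequence is predictable and nondecreasing. For l ∈ ℤ, keep only the differences ε_j h_j with 2^{l−1} < λ_j ≤ 2^l. These indices are consecutive, so the resulting martingale is bounded by 2^{l+1}. It vanishes unless λ_n > 2^{l−1}. By (17), the terms for which λ_j and λ_{j+1} lie in the same dyadic interval contribute at most

$$4c\sum_l4^{l+1}\,\mathbb P(\lambda_n>2^{l-1})\le K\,\mathbb E\lambda_n^2.$$

Each other nonzero term is at most ‖T‖λ²_{j+1}, and the corresponding numbers λ_{j+1} lie in distinct dyadic intervals. These terms therefore add up to at most Kλ_n². As λ_n ≤ 3 max_j‖M_j‖, Doob's inequality completes the proof. □

**Theorem 5.1.** *Let E be a Banach space, and let T : E → E\* be a bounded linear operator with ‖Tx‖ ≥ α‖x‖ for some α > 0. The following are equivalent.*

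(i) *E is a UMD space.*

(ii) *f_T satisfies (L1) and (L2) in some equivalent uniformly convex and uniformly smooth norm.*

(iii) *Condition B holds.*

*Proof.* In every Banach space,

$$\sum_i\langle Th_i,k_i\rangle=\mathbb E\Big\langle T\sum_i\varepsilon_ih_i,\sum_i\varepsilon_ik_i\Big\rangle\le\|T\|\,\|(h_i)\|_R\,\|(k_i)\|_R.\tag{18}$$

Thus f_T satisfies Condition R, and (i) ⇒ (ii) follows from Theorem 4.1. Clearly (ii) ⇒ (iii).

Assume (iii), and write ‖·‖₂ for the L² norm over the signs. For 1 ≤ i ≤ n, let u_i be an E-valued function of (ε_j, ε′_j)_{j<i}, and let θ_i = ±1. We claim that

$$\Big\|\sum\theta_i\varepsilon_i'u_i\Big\|_2\le K\Big\|\sum\varepsilon_iu_i\Big\|_2.\tag{19}$$

By scaling, we may assume that ‖Σε_i u_i‖₂ ≤ 1. Order the signs as ε₁, ε′₁, ε₂, ε′₂, … in case (L1), and as ε′₁, ε₁, ε′₂, ε₂, … in case (L2). Let F be an E-valued function of these 2n signs with ‖F‖₂ ≤ 1. Its martingale expansion in the chosen order has the form

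$$F-\mathbb EF=\sum_i(\varepsilon_ia_i+\varepsilon_i'b_i).$$

Apply Lemma 5.1 to F − 𝔼F and to F − 𝔼F + Σε_i u_i. This bounds both Σ𝔼|⟨Ta_i,b_i⟩| and Σ𝔼|⟨T(a_i+u_i),b_i⟩| by a constant. By the orthogonality of martingale differences,

$$\mathbb E\Big\langle T\sum_i\theta_i\varepsilon_i'u_i,\;F\Big\rangle=\sum_i\theta_i\,\mathbb E\langle Tu_i,b_i\rangle\le K.$$

Taking the supremum over F and using ‖Tx‖ ≥ α‖x‖ proves (19).

The assumption on u_i is symmetric in ε and ε′. So (19) also holds with the two sequences interchanged, and

$$\Big\|\sum\theta_i\varepsilon_iu_i\Big\|_2\le K\Big\|\sum\varepsilon_i'u_i\Big\|_2\le K^2\Big\|\sum\varepsilon_iu_i\Big\|_2.$$

This contains the UMD inequality for Walsh–Paley martingales, and (i) follows. □

## 6. Examples

**Example 1.** Let C be a nonempty closed convex subset of a UMD space E. Consider the Banach space form of the first test problem in [5],

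$$f(x,y)=\langle Px+Qy+q,\;y-x\rangle,$$

where q ∈ E*, the operators P, Q : E → E* are bounded and linear, and Q and P − Q are monotone. Then f is continuous and monotone, convex in y and concave in x. So assumptions A0, A1, A3 and A4 of [5] hold. Moreover,

$$\Theta(x,y,z)=\langle P(x-y),z-y\rangle+\langle Q(z-y),y-x\rangle,$$

and Condition R follows from (18).

In the norm given by Theorem 4.1, all the assumptions that [5, Theorem 3.1] places on the space and the bifunction are therefore satisfied. By Theorem 3.1, they fail in the usual norm of L^p(0,1), 2 < p < ∞, whenever Q = 0, P ≠ 0 and C has interior points. The two norms can be arbitrarily close.

**Example 2.** A set 𝒯 of operators is *R-bounded* if ‖(T_i h_i)‖_R ≤ K‖(h_i)‖_R for all finite families T_i ∈ 𝒯 and h_i ∈ E. Let C be an open convex subset of a UMD space E, and let A : C → E* be of class C¹. Then ⟨Ax, y − x⟩ satisfies Condition R if and only if {A′(x) : x ∈ C} is R-bounded.

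Indeed, Ax − Ay = T(x − y) for some T in the closed convex hull of the derivatives. This hull inherits R-boundedness [7, Chapter 8], and the computation in (18) gives Condition R.

Conversely, apply Condition R to the triples (y_i + th_i, y_i, y_i + tk_i), divide by t², and let t → 0. After rescaling the two families, we get

$$\sum_i\langle A'(y_i)h_i,k_i\rangle\le2L\,\|(h_i)\|_R\,\|(k_i)\|_R.$$

In a UMD space, the norm dual to ‖·‖_R is equivalent to the norm ‖·‖_R on families in E*, uniformly in their length [7, Section 7.4]. This gives R-boundedness.

**Example 3.** Let X be a Banach space and E = X ⊕₂ X*. The game with payoff ⟨u*,u⟩ corresponds to the skew isometric embedding T : E → E* given by

$$\langle T(u,u^*),(v,v^*)\rangle=\langle u^*,v\rangle-\langle v^*,u\rangle.$$

By Theorem 5.1, this game can be made φ-Lipschitz-type by renorming if and only if X is a UMD space.

There are superreflexive spaces without the UMD property [1]. Take such an X, with a uniformly convex and uniformly smooth norm. Then E is uniformly convex and uniformly smooth, and f_T satisfies (1), Condition R, and assumptions A0, A1, A3, A4 of [5]. Nevertheless, no equivalent smooth norm gives (L1) or (L2).

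The failure affects the iteration itself. Fix λ > 0 and any equivalent uniformly convex and uniformly smooth norm on this E. For the operator T(· − a), whose only zero is a, the extragradient step x ↦ z is

$$Jy=Jx-\lambda T(x-a),\qquad Jz=Jx-\lambda T(y-a).$$

Since T is skew, expanding φ gives

$$\phi(a,x)-\phi(a,z)=\phi(y,x)+\phi(z,y)-2\lambda\langle T(x-y),z-y\rangle.$$

For fixed x and y, the point z minimizes the right side, because Jz − Jy = λT(x − y). As T is onto, every pair (x,y) arises from some a. Hence the inequality φ(a,z) ≤ φ(a,x), for all a and x, is equivalent to (L1) with c = 1/(2λ). So, for every such norm and every stepsize, some extragradient step increases the φ-distance to the solution.

## 7. Conclusions

For variational inequalities on convex sets with interior points in L^p(0,1), 2 < p < ∞, the φ-Lipschitz-type condition and weak upper semicontinuity leave only constant operators. Up to renorming, and when required uniformly for all translates, the condition is equivalent in UMD spaces to a randomized Mastroeni inequality. For a linear isomorphic embedding into the dual, a suitable norm exists precisely when the space is UMD.

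The norm in Theorem 4.1 depends on the bifunction and is obtained by compactness. We make no claim about the cost of computing its duality mapping. If a fixed point constraint is present, as in [5], the quasi-φ-nonexpansiveness of the mapping has to be checked in the new norm.
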